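# Detecting infeasibility over exponential and semidefinite cones in polynomial time, up to a relative perturbation of the data

Claude

*Autonomous unpublished manuscript*

**Abstract** Stopping criteria for conic optimization declare infeasibility once all solutions are known to be large. With exponential cones this is unsafe, since the smallest solution of a feasible problem can be a tower of exponentials. We study rational linear equations over the product of a semidefinite cone and $k$ exponential cones. Our algorithm either reports correctly that the problem is infeasible, or returns in compressed form a point that satisfies the equations exactly and enters the cone after a relative change of at most $\delta$ in each coordinate. Its running time is polynomial in the input length and $\log(1/\delta)$. This bound uses the recent polynomial algorithm for fixed points in the maximum norm, and it needs no interior point, norm bound or transcendence conjecture. Feasibility is thus decided exactly whenever it is unaffected by relative changes of size $\delta$ in the columns of the constraint matrix. For such problems we also show that a tower of height $k+2$ is a safe norm threshold, and that this height is optimal.

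**Keywords** infeasibility · stopping criteria · exponential cone · semidefinite optimization · backward error

**Mathematics Subject Classification** 90C25, 90C22, 90C60

## 1 Introduction

A report of infeasibility sends the user back to the model, so it should rest on a proof. For nonpolyhedral cones a Farkas certificate need not exist, and solvers settle for indirect evidence. This paper shows that a rigorous answer can be obtained in polynomial time if a small relative uncertainty in the data is accepted.

Let $\mathbb S^n_+$, $n\ge1$, be the cone of positive semidefinite matrices, let

$$\mathcal K_{\exp}=\{(u,y,z):y>0,\ y\exp(u/y)\le z\}\cup\{(u,0,z):u\le0,\ z\ge0\},$$

and let $\mathcal K=\mathbb S^n_+\times\mathcal K_{\exp}^k$. We consider

$$Ax=b,\qquad x\in\mathcal K, \tag{P}$$

with rational $A$ and $b$. The coordinates of $x$ are the entries $X_{jl}$, $j\le l$, of a symmetric matrix and the blocks $(u_i,y_i,z_i)$. Nonnegative variables and several matrix variables fit in as diagonal blocks of $X$. We write $\|\cdot\|$ for the maximum norm, $\operatorname{Diag}X$ for the diagonal part of $X$, and $\alpha_x$ for the least norm of a solution of (P).

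Extending work of Todd and Ye [20], Pólik and Terlaky [17] identified $1/\alpha_x$ with the least error of an approximate Farkas certificate. Their criteria stop an interior point method with either a point of small residual or a proof that $\alpha_x\ge\rho$. They asked how large $\rho$ must be, and how weak infeasibility can be recognized.

Exponential cones make both questions acute. The equations $y=1$, $z=0$ have no solution in $\mathcal K_{\exp}$, yet the point $(-21,1,\exp(-21))$ has residual below $10^{-9}$. The system $z_0=1$, $z_{i+1}\ge\exp(z_i)$ is feasible, yet $z_4$ already has more than a million digits. Neither example changes its status under a small relative change of the coefficients. This suggests measuring errors componentwise, in the spirit of Oettli and Prager [15].

**Definition 1.1** Let $0<\delta\le1/10$. A vector $v$ is *$\delta$-close* to a set if the set contains a $v'$ with $|v'_e-v_e|\le\delta|v_e|$ for every coordinate $e$. A *$\delta$-solution* of (P) is an $x$ that satisfies $Ax=b$ and is $\delta$-close to $\mathcal K$. A *$\delta$-perturbation* of (P) is obtained by dividing each column of $A$ by a number in $[1-\delta,1+\delta]$.

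A $\delta$-solution exists if and only if some $\delta$-perturbation is feasible. Perturbations preserve zeros, signs and the right-hand side.

Let $\delta$ be rational and let $\mathcal L$ be the length of the dense binary encoding of $(A,b,\delta)$. Put $\operatorname{tow}_0(q)=q$ and $\operatorname{tow}_{j+1}(q)=2^{\operatorname{tow}_j(q)}$. Our main results are the following.

**Theorem 1.1 (Detection in polynomial time)** *There is an algorithm that, in time polynomial in $\mathcal L$, either reports correctly that* (P) *is infeasible or returns a $\delta$-solution.*

The solution may be far too long to write in binary. It is returned as $x=v/\tau$, where $(v,\tau)=\sum_f2^{s_f}(v^f,\tau^f)$, the rational pairs $(v^f,\tau^f)$ satisfy $Av^f=\tau^fb$, and the exponents $s_f$ are stored as in Section 2.1.

**Theorem 1.2 (The norm threshold)** *There is a polynomial $q$ such that $\alpha_x\le\operatorname{tow}_{k+2}(q(\mathcal L))$ whenever every $\delta$-perturbation of* (P) *is feasible. For all $k\ge0$ and $l\ge1$ there is such a problem with $n=2l$, integer data of absolute value at most $2$, and $\alpha_x\ge\operatorname{tow}_{k+2}(l)$.*

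Thus a norm bound from [17] that exceeds this tower proves that some $\delta$-perturbation is infeasible.

Exact feasibility of (P) is decidable if Schanuel's conjecture holds [12]; we know of no unconditional procedure. The $\delta$-decision procedures of [7] require bounded variables. The guarantees of interior point methods [9,17] involve residuals, norm bounds or condition measures, and their dependence on $\log\rho$ is not elementary at the threshold above. For $k=0$, doubly exponential bounds on $\alpha_x$ are known [16,18], and Tang and Lim [19] decide feasibility in expected polynomial time after a random additive perturbation of all entries of $A$.

We borrow several ideas. Power circuits [14] compute with towers, and the replacement of large numbers by small ones with the same sign pattern goes back to Frank and Tardos [6]. The nearest relative of our Theorem 2.1 is the result that integer linear-exponential programming is in NP [2]. Section 3.1 combines rescaling as in [3] with the connection between semidefinite feasibility and monotone maps [1]. Section 3.2 uses Clarkson's reweighting [4]. Sparse exponents and fixed points also appear together in recent work on concurrent games [21].

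We use the following recent result of OpenAI. It is presented by Fearnley [5], and the form below is [11, Lemma 4].

**Theorem 1.3 (Fixed points in the maximum norm)** *Suppose that $f$ maps $[-1,1]^N$ to itself, is nonexpansive in the maximum norm, and is given by an oracle that approximates its values at dyadic points. Then a dyadic $\xi$ with $\|f(\xi)-\xi\|\le2^{-q}$ can be computed in time polynomial in $N$ and $q$. The queries and the requested accuracies have polynomially many bits.*

Theorem 1.2 does not depend on this result.

## 2 Short descriptions of large solutions

### 2.1 Computing with towers

Call a finite set $S\subset\mathbb N=\{0,1,\dots\}$ *closed* if it contains $0$ and the positions of the binary ones of each of its elements. We store $S$ as a table in increasing order, in which each element points to the positions of its ones. The *size* of $\theta\in\mathbb N$ is the least cardinality of a closed set containing it. For example, $\operatorname{tow}_j(q)$ has size at most $j+q+1$.

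Two numbers are compared at the highest position where they differ. Hence in polynomial time we can merge tables and insert a sum of distinct powers $2^E$, $E\in S$. We can also insert $\theta+1$ for $\theta\in S$. Its ones arise by replacing an initial run $0,\dots,j-1$ of positions by $j$, which adds at most two rows.

A *tower number* is a sum $\sum_{E\in S}c_E2^E$ with $S$ closed and $c_E$ rational. It is encoded by the table and the coefficients.

**Lemma 2.1 (Closure and compression)**

1. *Let $0\in S_0\subset\mathbb N$ be finite, and let $q\ge1$ be an integer. If each element of $S_0$ is a sum of at most $2^q$ powers $2^E$, $E\in S_0$, with repetitions allowed, then $S_0+\{0,\dots,q+1\}$ is closed.*
2. *Let $0=E_0<E_1<\cdots$ form a closed set and let $H\ge1$ be an integer. Put $E_0'=0$ and $E'_{i+1}=E_i'+\min\{E_{i+1}-E_i,H\}$. For all integers $c_i$ with $\sum|c_i|<2^H$, the sums $\sum c_i2^{E_i}$ and $\sum c_i2^{E_i'}$ have the same sign.*

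*Proof* An element of $S_0+\{0,\dots,q+1\}$ is a sum of at most $2^{q+1}$ powers with exponents in $S_0$. Let $E$ lie outside this set. The terms with exponent at most $E$ have exponent at most $E-q-2$, so their sum is below $2^E$. The other terms are multiples of $2^{E+1}$. Hence bit $E$ is zero.

For the second part, cut the exponents into groups wherever $E_{i+1}-E_i\ge H$. In both sums a group contributes the same integer multiple of its lowest power. The highest nonzero contribution exceeds all lower ones together in absolute value. □

The $E_i'$ are found with $H$ increments each. In particular, tower numbers can be compared in polynomial time.

**Lemma 2.2 (Ordered enumeration)** *For each $q$ there are an integer $P=O(q^3)$ and a nondecreasing map $\Theta:\{0,\dots,2^P-1\}\to\{1,2,\dots\}$ whose image contains all positive integers of size at most $q$. A table for $\Theta(\iota)$ can be computed in time polynomial in $q$.*

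*Proof* We first identify an unknown $\theta\in\mathbb N$ by questions "$\theta\ge m$?". The procedure keeps a dictionary of identified numbers and finds the ones of $\theta$ from the top down.

Let $\pi$ be the sum of the powers found so far. If $\theta\ge\pi+1$ fails, then $\theta=\pi$ and we enter it in the dictionary. Otherwise the next position is $E=\lfloor\log_2(\theta-\pi)\rfloor$. The answer to "$E\ge m$?" is no if $m$ is at least a position already found for $\theta$. In all other cases this question is equivalent to "$\theta\ge\pi+2^m$?". With two such questions per entry we check whether $E$ is in the dictionary. If it is not, we identify it recursively.

This procedure is correct for every $\theta$. If $\theta$ has size at most $q$, the calls concern distinct elements of a closed set with at most $q$ elements. There are then at most $P=O(q^3)$ questions, each adding $O(q)$ rows to the table, and the time is polynomial.

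Now use the $P$ bits of $\iota$ as answers, most significant first, with $1$ meaning yes. Stop when the procedure halts or exceeds these bounds. Maintain an interval $[lo,hi)$, initially $[0,\infty)$. At a question about $m$, let $m'$ be the point of $[lo,hi]$ nearest to $m$. Set $lo=m'$ after yes and $hi=m'$ after no. At the end put $\Theta(\iota)=\max\{1,lo\}$.

The first bit in which two indices differ shows that $\Theta$ is nondecreasing. If the answers are true for a number $\theta$ of size at most $q$, then $\theta$ is the only number consistent with them, so $lo=\theta$. □

### 2.2 Scaled subspaces and relaxed generators

Let $L\subset\mathbb R^M$ be the kernel of a rational matrix. For $s\in\mathbb R^M$ put

$$L_s=\{(2^{-s_e}v_e)_e:v\in L\}.$$

For $G>0$, write $s\approx_Gs'$ if for all $e,f$ the differences $s_e-s_f$ and $s_e'-s_f'$ are equal, or are both at least $G$, or are both at most $-G$.

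We use a greedy basis, as in maximum weight basis preconditioning [13]. Order the coordinates by increasing $s_e$, breaking ties by index. Put a coordinate into $B$ if, as a function on $L$, it is independent of the earlier ones. On $L$ we then have $v_e=\sum_{f\in B}c_{ef}v_f$ for $e\notin B$, where $c_{ef}=0$ unless $f$ precedes $e$. By Cramer's rule $|c_{ef}|\le\Delta$ for an integer $\Delta\ge1$ of polynomial bit length that does not depend on $s$. Define

$$(R_sv)_e=v_e-\sum_{f\in B}c_{ef}2^{s_f-s_e}v_f\qquad(e\notin B).$$

**Lemma 2.3 (Stability of scaled subspaces)** *We have $L_s=\ker R_s$ and*

$$\operatorname{dist}(v,L_s)\le\|R_sv\|\le M\Delta\operatorname{dist}(v,L_s).$$

*If $s\approx_Gs'$, then the two bases agree and $\|(R_s-R_{s'})v\|\le M\Delta2^{-G}\|v\|$.*

*Proof* Correcting the coordinates outside $B$ gives the first inequality. The second holds because the entries of $R_s$ are at most $\Delta$ in absolute value. If $s\approx_Gs'$, then the two orders agree. Corresponding factors $2^{s_f-s_e}$ with $c_{ef}\ne0$ are either equal or both in $(0,2^{-G}]$. □

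Fix a power of two $\varepsilon\in(\delta/400,\delta/200]$ and put $h=\varepsilon\ln2/8$. We approximate $\mathcal K_{\exp}$ by the *trivial generators* $(-1,0,0)$ and $(0,0,1)$ together with the generators

$$g^\pm(\theta)=\bigl(\pm(1\pm\varepsilon)\theta h,\ 1,\ \exp(\pm\theta h-\varepsilon)\bigr),\qquad\theta=1,2,\dots \tag{2.1}$$

**Lemma 2.4 (Sums of generators)** *Take finitely many nonnegative multiples of generators and multiply each of their coordinates by a factor between $\exp(-3\varepsilon)$ and $\exp(3\varepsilon)$. The sum $(u,y,z)$ of these vectors is $\delta$-close to $\mathcal K_{\exp}$. Moreover, $y+z-u\ge0$, with equality only if all summands vanish.*

*Proof* Let $\gamma=16\varepsilon$ and $\psi(\omega)=(1-\gamma)\ln\omega+2\gamma\ln(1+\omega)$. This function is concave and increasing. Since $\psi(\exp t)=t+2\gamma\ln(2\cosh(t/2))$,

$$t+\tfrac\gamma2(1+|t|)\le\psi(\exp t)\le t+\gamma(2+|t|). \tag{2.2}$$

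The points with $y,z>0$ and $u\le y\psi(z/y)$, together with those with $y=0$ and $u\le0\le z$, form a convex cone $\mathcal K_\gamma$.

For a nonzero summand coming from $g^\pm(\theta)$, put $t=\ln(z/y)$. Then $|t\mp\theta h|\le7\varepsilon$ and

$$u/y\le\pm\theta h+8\varepsilon\theta h\le t+8\varepsilon(1+|t|).$$

So all summands, and hence their sum, lie in $\mathcal K_\gamma$.

Points of $\mathcal K_\gamma$ with $y=0$ lie in $\mathcal K_{\exp}$. If $y>0$, then (2.2) gives

$$\Bigl(\frac u{1\pm\gamma},\ y,\ z\exp\frac{2\gamma}{1-\gamma}\Bigr)\in\mathcal K_{\exp},$$

where the sign is that of $\ln(z/y)$. The relative changes are at most $3\gamma\le\delta$. Finally, $t+\gamma(2+|t|)<1+\exp t$, so $y+z-u$ is positive on $\mathcal K_\gamma\setminus\{0\}$. □

### 2.3 Solutions with parameters of small size

The key fact is that only parameters $\theta$ of polynomial size are needed in (2.1).

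**Theorem 2.1 (Short parameters)** *There is a polynomial $q$ with the following property. If* (P) *is feasible, then there is an $x$ with*

$$Ax=b,\qquad X+\varepsilon\operatorname{Diag}X\succeq0,\qquad\|x\|\le\operatorname{tow}_{k+2}(q(\mathcal L)),$$

*in which each block is a nonnegative combination of the trivial generators and one generator $g^\pm(\theta_i)$, where $\theta_i$ has size at most $q(\mathcal L)$.*

*In the norm bound, $k$ may be replaced by the number of distinct ratios $z_i/y_i$, $y_i>0$, in any one feasible solution.*

*Proof* We describe the orders of magnitude in a solution by a polyhedron, and then rebuild the solution from the lowest order upwards.

*Step 1: logarithmic coordinates.* Take a feasible solution, marked by stars, and append the homogenizing coordinate $\tau^*=1$. Call block $i$ *active* if $y_i^*>0$. For active blocks put $t_i^*=\ln(z_i^*/y_i^*)$ and $p_i^*=y_i^*t_i^*$. For the others put $p_i^*=0$. In both cases $u_i^*=p_i^*-o_i^*$ with $o_i^*\ge0$.

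The vector $v^*$ with coordinates $X,\tau,p_i,o_i,y_i,z_i$ satisfies the rational system $Ax=\tau b$. Fix its vanishing scalar coordinates and the vanishing rows and columns of $X^*$ at zero, and delete them. Let $L\subset\mathbb R^M$ be the resulting subspace.

Introduce a variable $\xi_j$ for each remaining row of $X$ and a variable $\xi_e$ for each remaining scalar, $d$ variables in all. Define $s(\xi)$ by $s_{jl}=\xi_j+\xi_l$ on the matrix and $s_e=\xi_e$ on the scalars. Let $\xi_j^*=\frac12\log_2X_{jj}^*$ and $\xi_e^*=\log_2|v_e^*|$. After multiplying $v^*$ by a constant we have $\xi^*\ge0$. The scaled vector $\tilde v^*\in L_{s(\xi^*)}$ consists of a semidefinite matrix with unit diagonal and of scalars $\pm1$.

Put $\nu=\varepsilon^2/32$ and $\Gamma=2\cdot8^d$. Choose an even $G\ge6$, polynomial in $\mathcal L$, such that

$$M\Delta2^{-G}\le\frac\nu{20n},\qquad\Gamma2^{-G/2}\le\frac\nu{20}. \tag{2.3}$$

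For an active block let $\varsigma_i$ be the sign of $t_i^*$, taken as $+1$ at zero. Define the linear forms

$$\beta_i=\varsigma_i(\xi_{z_i}-\xi_{y_i}),\qquad a_i=\xi_{p_i}-\xi_{y_i},$$

the second only if $t_i^*\ne0$. The one nonlinear relation that we must preserve is

$$\beta_i(\xi^*)\ln2=|t_i^*|=2^{a_i(\xi^*)}. \tag{2.4}$$

*Step 2: the polyhedron.* Sort $0$ and the positive numbers $a_i(\xi^*)$. Cut the list wherever consecutive entries differ by at least $G$. This gives clusters $0,1,\dots,k'$, where $k'$ is at most the number of distinct ratios. Put all other active blocks into cluster $0$. Let $\underline a_c$ and $\overline a_c$ be forms giving the first and last entry of cluster $c$ in the list, where the entry $0$ belongs to the zero form.

Let $\Pi$ be the set of $\xi\ge0$ satisfying these conditions:

- For each form $\varphi$ of the type $s_e-s_f$ or $a_i-a_{i'}$, we require $\varphi(\xi)=\varphi(\xi^*)$ if $|\varphi(\xi^*)|<G$, and $\varphi(\xi)\ge G$ if $\varphi(\xi^*)\ge G$.
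- For each $i$ in cluster $0$, we require $\beta_i(\xi)=\beta_i(\xi^*)$.

Then $\xi^*\in\Pi$, and $s(\xi)\approx_Gs(\xi^*)$ on $\Pi$. Note that $a_i$ and $\beta_i$ are themselves of the type $s_e-s_f$. On $\Pi$ the form $\overline a_0$ is a constant in $[0,kG]$. In a cluster $c\ge1$ the differences of the $a_i$ are constant, each $\beta_i$ is at least $G$, and

$$\underline a_c\ge\overline a_{c-1}+G. \tag{2.5}$$

The constraint rows are integral with $\ell_1$-norm at most $4$, so their minors are at most $4^d$. The right-hand sides are at most $G2^{\overline a_0}$ in absolute value. Hence

$$\xi^*=\xi^0+\sum_j\lambda_jr_j,\qquad\lambda_j>0,$$

where $\xi^0\in\Pi$ has norm at most $d4^dG2^{\overline a_0}$, and the $r_j$ are at most $d$ integral recession directions of norm at most $4^d$. A form that is bounded below on $\Pi$ is nonnegative on each $r_j$. In particular $\beta_i(r_j)\in\mathbb N$, and

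$$0\le\beta_i(\xi^0)\le\Gamma G2^{\overline a_0},\qquad\sum_j\beta_i(r_j)\le\Gamma. \tag{2.6}$$

*Step 3: new coefficients.* The *level* of $r_j$ is the least $c\ge1$ such that $\beta_i(r_j)>0$ for some $i$ in cluster $c$. By (2.4), a direction of level $c$ has

$$\lambda_j\le2\cdot2^{\overline a_c(\xi^*)}. \tag{2.7}$$

Keep it if $\lambda_j\ge2^{\underline a_c(\xi^*)-G/2}$. Discard all other directions, including those without a level.

A kept direction of level $c$ has $\underline a_c(r_j)=0$. Otherwise this integer is at least $1$, and $a=\underline a_c(\xi^*)\ge G\ge6$ would satisfy $a\ge\lambda_j\ge2^{a/2}$, which is false. By (2.5) we also have $\underline a_{c'}(r_j)=0$ for $1\le c'<c$.

For such a direction, the number $\lambda_j2^{\underline a_c(\xi^0)-\underline a_c(\xi^*)}$ is at least $2^{G/2}$. Round it down to $m_j2^{n_j}$, where $m_j,n_j\in\mathbb N$ and $2^{G/2}\le m_j<2^{G/2+1}$. The relative error is at most $2^{-G/2}$, and (2.7) gives $n_j\le1+\overline a_c(\xi^0)$. By induction on the level define

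$$E_j=n_j+\sum_{j'\text{ kept, of level}<c}m_{j'}\,\underline a_c(r_{j'})\,2^{E_{j'}},\qquad\lambda_j'=m_j2^{E_j}. \tag{2.8}$$

Put $\xi=\xi^0+\sum_{j\text{ kept}}\lambda_j'r_j\in\Pi$. By the preceding paragraph, the sum in (2.8) equals $\underline a_c(\xi)-\underline a_c(\xi^0)$. Therefore

$$1-2^{-G/2}\le\frac{\lambda_j'\,2^{-\underline a_c(\xi)}}{\lambda_j\,2^{-\underline a_c(\xi^*)}}\le1. \tag{2.9}$$

In particular, (2.7) also holds with $\lambda_j'$ and $\xi$.

*Step 4: the relation (2.4) survives.* Let $i$ lie in cluster $c\ge1$. Directions of level above $c$ do not contribute to $\beta_i$. By (2.5)–(2.7), the contributions to $\beta_i(\xi^*)$ from $\xi^0$, from the lower levels and from the discarded directions of level $c$ total at most

$$\Gamma\bigl((G+2)2^{-G}+2^{-G/2}\bigr)2^{\underline a_c(\xi^*)}\le2\Gamma2^{-G/2}\,2^{a_i(\xi^*)}.$$

The same bound holds at $\xi$. The remaining terms are compared in (2.9), and $a_i-\underline a_c$ is constant. Thus

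$$\bigl|\beta_i(\xi)2^{-a_i(\xi)}-1/\ln2\bigr|\le4\Gamma2^{-G/2}\le\nu/5.$$

For $i$ in cluster $0$, the value of $\beta_i$ is unchanged, and one of three cases holds. Either $a_i$ is unchanged, or $p_i^*=t_i^*=0$, or both $2^{a_i(\xi)}$ and $|t_i^*|$ are at most $2^{-G}$.

By Lemma 2.3 and (2.3), some vector of $L_{s(\xi)}$ is within $\nu/(20n)$ of $\tilde v^*$. Undo the scaling, restore the zeros, put $u_i=p_i-o_i$ and divide by $\tau$. We obtain $x$ with $Ax=b$ and $X+\varepsilon\operatorname{Diag}X\succeq0$.

All scalars keep their signs, so inactive blocks are combinations of trivial generators; for these take $\theta_i=1$ with coefficient zero. For an active block, with $t=\varsigma_i\beta_i(\xi)\ln2$, the estimates above give

$$u_i/y_i\le t+\nu(1+|t|),\qquad z_i/y_i\ge\exp(t-\nu).$$

If $t\ge-h$, take $g^+(\theta_i)$ with $\theta_i=\lfloor|t|/h\rfloor+2$. Otherwise take $g^-(\theta_i)$ with $\theta_i=\lfloor|t|/h\rfloor$. Since $\nu\le\varepsilon h/2$ and $5h<\varepsilon$, the first coordinate of this generator is at least $u_i/y_i$ and its third is at most $z_i/y_i$. So the block has the required form.

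*Step 5: sizes.* Since $|t|/h=(8/\varepsilon)\beta_i(\xi)$, the number $\theta_i$ equals, up to an added $2$,

$$\Bigl\lfloor\frac8\varepsilon\beta_i(\xi^0)\Bigr\rfloor+\sum_{j\text{ kept}}\frac8\varepsilon\,m_j\,\beta_i(r_j)\,2^{E_j}.$$

All coefficients here and in (2.8) are natural numbers of polynomial bit length. Lemma 2.1, applied to the set consisting of $0$, the $E_j$ and the $\theta_i$, shows that each $\theta_i$ has polynomial size.

Let $Q\ge2$ have polynomial bit length and bound $\|\xi^0\|$, all $n_j$ and all $\Gamma m_j$. Put $Q_1=Q$ and $Q_{c+1}=2Q\,2^{Q_c}$. Then $E_j\le Q_c$ at level $c$, and $\|\xi\|\le Q_{k'+1}$. Since $4Q_{c+1}\le2^{4Q_c}$,

$$\|x\|\le2^{4Q_{k'+1}}\le\operatorname{tow}_{k'+2}(\log_24Q).\qquad\square$$

### 2.4 The height of the threshold

To obtain exact solutions we tighten the cone. Let (P°) be the problem

$$Ax=b,\qquad X-\delta\operatorname{Diag}X\succeq0,\qquad\bigl((1\pm\delta)u_i,\ y_i,\ (1-\delta/4)z_i\bigr)\in\mathcal K_{\exp},$$

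with both signs for every $i$. We write it in the form (P) by taking $X^\circ=X-\delta\operatorname{Diag}X$ and the $2k$ displayed blocks as variables, tied by linear equations.

**Lemma 2.5 (Tightening)** *If every $\delta$-perturbation of* (P) *is feasible, then so is* (P°). *Every $\delta/(12n)$-solution of* (P°) *corresponds to a feasible solution of* (P).

*Proof* Let $K^\circ$ be the convex cone of blocks allowed in (P°), and let

$$K^\pm=\{(u,y,z):((1\pm\delta)u,\ y,\ (1-\delta)z)\in\mathcal K_{\exp}\}.$$

We claim that every segment from $v^+\in K^+$ to $v^-\in K^-$ meets $K^\circ$. If $u^+\ge0$ or $u^-\le0$, the corresponding endpoint lies in $K^\circ$.

Otherwise take the point $(0,y,z)$ of the segment, and absorb the convex weights into $v^\pm$. Put $m=u^-=-u^+>0$. Then $y>0$ and $(-2\delta m,y,(1-\delta)z)\in\mathcal K_{\exp}$, so $(1-\delta)z\ge y-2\delta m$. The inequality $u\le3z/8$ holds on $\mathcal K_{\exp}$ and gives $m\le3z/8$. Hence $y\le(1-\delta/4)z$, which proves the claim.

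By assumption, for each choice of signs there is an $x$ with $Ax=b$, $X-\delta\operatorname{Diag}X\succeq0$ and blocks in the chosen cones $K^\pm$. The claim and convexity let us replace these cones by $K^\circ$ one block at a time. So (P°) is feasible.

Now take a $\delta'$-solution of (P°), where $\delta'=\delta/(12n)$. Some $X'\succeq0$ satisfies $|X'_{jl}-X^\circ_{jl}|\le2\delta'(X'_{jj}X'_{ll})^{1/2}$ and $X'_{jj}\le2X^\circ_{jj}$. Hence $X^\circ\succeq-4n\delta'\operatorname{Diag}X^\circ$, and so $X\succeq0$.

One of the two copies of a block is $(u+\delta|u|,\ y,\ (1-\delta/4)z)$. Rescale a nearby point of $\mathcal K_{\exp}$ so that its middle coordinate is $y$. Its other coordinates differ from those of the copy by factors within $1\pm\delta/4$. Its first coordinate is therefore at least $u$, and its third is at most $z$. Thus $(u,y,z)\in\mathcal K_{\exp}$. □

*Proof of Theorem 1.2* Apply Theorem 2.1 to (P°) with accuracy $\delta/(12n)$. The two copies of a block have the same ratio, so there are at most $k$ distinct ratios. By Lemmas 2.4 and 2.5 the resulting point gives a feasible solution of (P), of at most twice its norm.

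For the lower bound, extend Khachiyan's example [16]. Require $w_0=2$, then $w_{j+1}\ge w_j^2$ for $l$ steps, using $2\times2$ diagonal blocks of $X$, and then $(w_j,1,w_{j+1})\in\mathcal K_{\exp}$ for $k$ steps. The last variable is at least $\operatorname{tow}_{k+2}(l)$. Every $\delta$-perturbation is feasible, because each variable can in turn be chosen large enough. □

## 3 Stopping criteria for a reweighting method

Theorem 2.1 and Lemma 2.2 leave exponentially many candidate generators for each block, arranged in order. We solve models that use polynomially many of them, and use dual information to choose the next ones.

### 3.1 The restricted model

The coordinates of a *restricted model* are the entries of a symmetric $n\times n$ matrix $Y$ and disjoint nonempty groups $I_{n+1},\dots,I_N$ of scalars, $M$ coordinates in all. Group $j$ carries a vector $g_j=(m_e2^{w_e})_{e\in I_j}$. Each mantissa $m_e$ is rational with $1/4\le|m_e|\le1$, and each offset $w_e$ is a tower number. The model consists of a rational subspace $L\subset\mathbb R^M$ and the cone

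$$\mathcal C=\mathbb S^n_+\times\mathbb R_+g_{n+1}\times\dots\times\mathbb R_+g_N.$$

**Theorem 3.1 (An alternative for restricted models)** *Given a restricted model and a rational $\epsilon\in(0,1/10]$, one can do one of the following in polynomial time.*

(a) *Return a nonzero $v\in L$ that is $\epsilon$-close to $\mathcal C$, in the form $\sum_f2^{s_f}v^f$ with rational $v^f\in L$ and tower numbers $s_f$.*

(b) *Establish that some $\sigma\in L^\perp$ is positive on $\mathcal C\setminus\{0\}$, and return for each one-element group $\{e\}$ a tower number within $\epsilon$ of $\log_2|\sigma_e|$.*

*Proof* Put $\eta=\epsilon/(600N^2M\Delta)$. Choose a polynomially bounded integer $G$ with

$$\zeta:=M\Delta2^{-G}\le\frac{\epsilon\eta}{100N}.$$

Merge the tables of the offsets and compress the exponents by Lemma 2.1. The parameter $H$ is polynomial and is fixed in Step 2. This replaces $w$ by a rational vector $w'$ of polynomial bit length.

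For $\xi\in\mathbb R^N$ define $s(\xi,w)$ by $s_{jl}=(\xi_j+\xi_l)/2$ on the matrix and $s_e=\xi_j+w_e$ for $e\in I_j$. Let $\mathcal C_0$ be the cone with all offsets zero. Multiplying the coordinates by $2^{s_e(\xi,w)}$ maps $\mathcal C_0$ onto $\mathcal C$.

On either cone let $\ell_j$ denote $Y_{jj}$ for $j\le n$ and the coefficient of the $j$th ray for $j>n$. Put $\mathcal Q=\{\kappa\in\mathcal C_0:\ell_j(\kappa)\le1\text{ for all }j\}$. Its points have norm at most $1$.

*Step 1: choosing a scaling.* Define

$$\phi_j(\xi)=\max\{\ell_j(\kappa):\kappa\in\mathcal Q,\ \operatorname{dist}(\kappa,L_{s(\xi,w')})\le\eta\},\qquad F_j(\xi)=\xi_j+\log_2\bigl(\phi_j(\xi)+\tfrac12\bigr).$$

In unscaled coordinates, $2^{\xi_j}\phi_j(\xi)$ is the maximum of $\ell_j(\kappa)$ over the cone with offsets $w'$, subject to

$$\ell_i(\kappa)\le2^{\xi_i}\ \text{ for all }i,\qquad|\kappa_e-v_e|\le\eta\,2^{s_e(\xi,w')}\ \text{ for all }e\text{ and some }v\in L.$$

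This set grows with $\xi$, and it is multiplied by $2^c$ when $c$ is added to every $\xi_i$. So $F$ is monotone and commutes with the addition of constants. It is therefore nonexpansive.

We can evaluate $\phi_j$ to any accuracy in polynomial time. Since all exponents in $R_s$ are nonpositive, we can compute a rational $\tilde R$ with the same identity block and operator error at most a prescribed $\zeta'\le\eta$. A vector of norm at most $2$ in either kernel is within $2\zeta'$ of the other kernel. Multiplying $\kappa$ by $\eta/(\eta+2\zeta')$ therefore carries feasible points of each problem to the other. The rational problem is bounded, has a polynomial separation oracle, and its feasible set contains $\eta\mathcal Q$. The ellipsoid method [8], applied in the span of $\mathcal C_0$, gives a nearly optimal feasible rational point.

Let $W=\|w'\|$, and let $D$ be the least power of two with $D\ge2^N(4W+2G)+2$. Clip the values of $F$ to $[0,D]^N$ and apply Theorem 1.3 after rescaling this box. Find a point with residual at most $1/32$ and round it to multiples of $1/32$. The result $\xi'$ has residual at most $1/16$, so

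$$\xi_j'\ge1\ \Rightarrow\ \phi_j(\xi')>2/5,\qquad\xi_j'\le D-1\ \Rightarrow\ \phi_j(\xi')<1. \tag{3.1}$$

Write $s'=s(\xi',w')$.

*Step 2: returning to the true offsets.* Consider the following constraints on $\xi\ge0$:

$$s_e(\xi,w)-s_f(\xi,w)\ \begin{cases}=s_e'-s_f'&\text{if }|s_e'-s_f'|<G,\\ \ge G&\text{if }s_e'-s_f'\ge G.\end{cases}$$

With $w'$ in place of $w$ they are satisfied by $\xi'$. Find a vertex of that polyhedron and $N$ independent constraints that are tight there. Solve these $N$ equations with the true $w$. The solution $\xi$ is a vector of tower numbers.

The slack of each constraint at $\xi$ is a rational combination of the powers $2^E$ in the table. Its slack at the vertex is the same combination of the compressed powers. The constants on the right are at most $G$ in absolute value, and their denominators divide $64$ times the common denominator of the coefficients of $w$. Thus these combinations have bit length bounded by a polynomial that does not depend on $H$.

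Choose $H$ in advance so large that Lemma 2.1 applies to all of them after clearing denominators. Then $\xi$ satisfies every constraint, and $s=s(\xi,w)$ has $s\approx_Gs'$.

*Step 3: all $\xi_j'$ are at most $D-1$.* By (3.1), no $\kappa\in\mathcal C_0$ with $\max_j\ell_j(\kappa)=1$ is within $\eta$ of $L_{s'}$. Hence $\|R_{s'}\kappa\|\ge\eta/N$ on the compact convex set

$$\mathcal B=\Bigl\{\kappa\in\mathcal C_0:\sum_j\ell_j(\kappa)=1\Bigr\}.$$

By the minimax theorem, some $\pi$ with $\|\pi\|_1\le1$ has $\pi^TR_{s'}\kappa\ge\eta/N$ on $\mathcal B$. The ellipsoid method finds a rational $\pi$ in the same ball that achieves $\eta/(2N)$. By Lemma 2.3, the vector $\tilde\sigma=R_s^T\pi$ satisfies $\tilde\sigma^T\kappa\ge\eta/(3N)$ on $\mathcal B$.

Thus $\sigma_e=2^{-s_e}\tilde\sigma_e$ defines a vector of $L^\perp$ that is positive on $\mathcal C\setminus\{0\}$. For a one-element group we have $|\tilde\sigma_e|\ge\eta/(3N)$, and $\tilde\sigma_e$ is within $\zeta$ of $(R_{s'}^T\pi)_e$, which we can approximate. This determines $\log_2|\sigma_e|$ within $\epsilon$ and gives (b).

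*Step 4: some $\xi_j'$ exceeds $D-1$.* Sort the $\xi_j'$ in decreasing order, and let $0=d_1\le d_2\le\cdots$ be their distances from the largest. Let $i$ be the first index with $d_{i+1}\ge2d_i+4W+2G$, or $N$ if there is none. Let $J$ consist of the first $i$ indices in this order. Since $d_i\le2^N(4W+2G)$, we have $\xi_j'\ge1$ on $J$.

Let $I_J$ consist of the matrix entries with both indices in $J$ and the groups indexed by $J$. For $e\in I_J$ and $f\notin I_J$,

$$s_e'-s_f'\ge d_{i+1}/2-d_i-2W\ge G,$$

and hence also $s_e-s_f\ge G$.

Average nearly optimal points for the $\phi_j(\xi')$, $j\in J$. By (3.1) this gives a rational $\kappa\in\mathcal Q$ within $\eta$ of $L_{s'}$, with $\ell_j(\kappa)\ge1/(3N)$ on $J$. Let $\tilde v\in L_s$ agree with $\kappa$ on $B\cap I_J$ and vanish on the rest of the greedy basis $B$. The coordinates outside $I_J$ come first in the greedy order, so $\tilde v$ vanishes on all of them. For $e\in I_J$,

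$$|\tilde v_e-\kappa_e|\le\|R_s\kappa\|+\zeta\le M\Delta\eta+2\zeta\le\frac\epsilon{200N^2}.$$

The scalar coordinates of $\kappa$ in $I_J$ have absolute value at least $1/(12N)$, so their relative errors are below $\epsilon$. On $J\times J$ the matrix part $\tilde Y$ of $\tilde v$ has diagonal at least $1/(4N)$ and least eigenvalue at least $-\epsilon/(200N)$. Hence $\tilde Y+\epsilon\operatorname{Diag}\tilde Y\succeq0$.

So $\tilde v$ is nonzero and $\epsilon$-close to $\mathcal C_0$. The unscaled vector lies in $L$ and has basic coordinates $2^{s_f}\kappa_f$ or $0$. This gives (a). □

### 3.2 The stopping criteria

Take $q=q(\mathcal L)\ge\mathcal L$ from Theorem 2.1, and take $P$ and $\Theta$ from Lemma 2.2. Put $\rho=\operatorname{tow}_{k+2}(q+1)$.

Each block has two *curves* $\iota\mapsto g^\pm(\Theta(\iota))$, where $0\le\iota<2^P$. Every index on every curve has a weight, initially $1$. A round consists of three steps.

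**Selection.** On each curve and for $l=1,\dots,6k$, select the least index at which the cumulative weight reaches the fraction $l/(6k)$ of the total. The selected indices divide the others into *gaps*. Each gap has at most the fraction $1/(6k)$ of the total weight.

**Solution.** Form a restricted model with these groups:

- for each selected generator, three coordinates carrying that generator;
- for each trivial generator of each block, one coordinate carrying its nonzero entry;
- a pair $(\tau,\tau')$ carrying $(1,\rho)$;
- a slack $r$ carrying $1$.

Let $(u_i,y_i,z_i)$ be the sum of the groups belonging to block $i$, and let $X$ be given by $Y=X+\varepsilon\operatorname{Diag}X$. The subspace is defined by

$$Ax=\tau b,\qquad\operatorname{tr}Y+\sum_i(y_i+z_i-u_i)+r=\tau'. \tag{RM}$$

The generators are encoded as follows. The third coordinate of $g^\pm(\theta)$ has mantissa $\exp(-\varepsilon)$ and offset $\pm\varepsilon\theta/8$. The first has offset $E+\log_2(\varepsilon/4)$, where $E$ is the position of the highest one of $\theta$. Its mantissa then has absolute value between $1/3$ and $3/4$, and comparisons of tower numbers give its leading bits. Round the first mantissa up and the third down, each with relative error at most $\varepsilon$.

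Apply Theorem 3.1 with $\epsilon=\varepsilon/64$.

**Reweighting.** After outcome (b), double the weights in the gaps supplied by Lemma 3.2 below.

The method has two stopping rules.

**(R1)** After outcome (a), return $x/\tau$.

**(R2)** After $2kP+1$ rounds with outcome (b), report that (P) is infeasible.

**Lemma 3.1 (Identification of a solution)** *If* (R1) *is activated, then $\tau>0$ and $x/\tau$ is a $\delta$-solution.*

*Proof* The blocks are sums of the kind treated in Lemma 2.4, so they are $\delta$-close to $\mathcal K_{\exp}$. The matrix $X$ is $3\varepsilon$-close to $\mathbb S^n_+$, and $\tau\ge0$.

If $\tau=0$, then $\tau'=0$. All terms on the left of the second equation in (RM) are nonnegative, so they vanish. Since $Y$ is $\epsilon$-close to $\mathbb S^n_+$, its zero trace forces $Y=0$. By Lemma 2.4 all groups vanish as well, which contradicts (a). □

If (P) is feasible, fix a point $x^*$ from Theorem 2.1 for the whole run. For each block, *mark* one index on one of its curves that gives the generator used by $x^*$. The algorithm does not know the marks.

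**Lemma 3.2 (Location of a missing generator)** *After outcome* (b) *one can choose in polynomial time at most two gaps on each curve so that, if* (P) *is feasible, some marked index lies in a chosen gap.*

*Proof* The vector $\sigma$ is a combination of the equations (RM), and these involve the groups of a block only through their sum. So $\sigma$ acts on all groups of block $i$ through one vector $\sigma_i=(\sigma^u_i,\sigma^y_i,\sigma^z_i)$. The trivial generators give $\sigma_i^u<0<\sigma_i^z$. By the direction of rounding, $\sigma_i$ is positive on the exact selected generators.

Suppose that (P) is feasible. By its norm bound, $x^*$ satisfies (RM) with $(\tau,\tau')=(1,\rho)$ and some $r\ge0$. Evaluate the same combination of equations at this point. The result is zero. The matrix and the slack contribute nonnegative amounts, and $(1,\rho)$ contributes a positive amount. Some block therefore contributes a negative amount, so its $\sigma_i$ is negative on its marked generator.

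It remains to locate the negative values on a curve. As a function of real $\theta$, the expression $\sigma_i^Tg^\pm(\theta)$ is convex, with its minimum at

$$\theta_0=\pm\frac8\varepsilon\log_2\frac{|\sigma_i^u|}{\sigma_i^z}\pm\frac{\varepsilon+\ln(1\pm\varepsilon)}h.$$

The output of (b) gives a tower number $\hat\theta$ with $|\hat\theta-\theta_0|<1/2$.

Let $\iota^-$ be the last selected index with $\Theta(\iota^-)\le\hat\theta-1/2$, and let $\iota^+$ be the first with $\Theta(\iota^+)\ge\hat\theta+1/2$. Use $-1$ and $2^P$, respectively, if there is none. The function is monotone on each side of $\theta_0$ and positive at selected indices. So every index with a negative value lies strictly between $\iota^-$ and $\iota^+$.

All selected indices strictly between these two have the same integer value of $\Theta$. Any index lying between two of them has that value too, so the function is positive there. We may therefore choose the gap following $\iota^-$ and the gap preceding $\iota^+$. □

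### 3.3 Correctness and complexity

*Proof of Theorem 1.1* Lemma 3.1 justifies (R1). For (R2), suppose that (P) is feasible and that $T$ rounds have ended with (b). If $k=0$, then $T=0$ by Lemma 3.2.

Let $k\ge1$. In each round the product of the weights of the $k$ marked indices at least doubles. The total weight of a curve starts at $2^P$ and grows by a factor of at most $1+1/(3k)$ per round. Thus

$$2^T\le2^{kP}\Bigl(1+\frac1{3k}\Bigr)^{kT}\le2^{kP+T/2},$$

and $T\le2kP$. Hence (R2) is activated only for infeasible problems.

The number of rounds is polynomial. The weights have polynomial bit length and are constant on polynomially many intervals, so selection takes polynomial time. Every selected generator is computed afresh from a $P$-bit index. The restricted models therefore have uniformly polynomial encoding length, and Theorem 3.1 completes the proof. □

Let $\delta^*$ be the supremum of those $\delta\le1/10$ for which all $\delta$-perturbations have the same feasibility status as (P), or $0$ if there is no such $\delta$.

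**Corollary 3.1 (Exact status)** *If $\delta^*>0$, then feasibility of* (P) *can be decided in time polynomial in the length of $(A,b)$ and $\log(1/\delta^*)$, without knowing $\delta^*$. In the feasible case an exact solution is returned in compressed form.*

*Proof* For $\delta=2^{-4},2^{-5},\dots$, run the algorithm on (P) with accuracy $\delta$ and on (P°) with accuracy $\delta/(12n)$. Stop when the first run reports infeasibility or the second returns a point. By Theorem 1.1 and Lemma 2.5 both conclusions are correct, and one of them is reached as soon as $\delta<\delta^*$. □

A random rescaling of the columns removes the need for this condition, at the price of a small probability of error.

**Corollary 3.2 (Random column scaling)** *Let $\mu,\gamma\in(0,1)$ be rational. One can compute an integer $J$ of polynomial bit length with the following property. Multiply the columns of $A$ by independent uniform samples from $\{1+j\mu/J:0\le j<J\}$. Then a polynomial-time algorithm gives the exact feasibility status of the resulting problem with probability at least $1-\gamma$. Both polynomials are in the length of $(A,b,\mu,\gamma)$.*

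*Proof* Run the algorithm with $\delta=\mu/(10J)$ and answer "feasible" after (R1). Let $M$ be the number of columns and let $W_0\subset\mathbb R^M$ be the set of multipliers that give a feasible problem. Let $W_i$ consist of the points that can be moved into $W_{i-1}$ by changing coordinate $i$ by at most $\mu/J$. An error occurs only on $W_M\setminus W_0$.

The cone is parametrized by $X=VV^T$ and by the blocks $(a^2t-c^2,\ a^2,\ a^2\exp t+d^2)$. Hence the intersection of $W_{i-1}$ with a line parallel to axis $i$ is a projection of the zero set of one polynomial of bounded degree in polynomially many variables and the exponentials of $k$ of them. By Khovanskii's theorem [10], such a zero set has at most $C$ connected components, where $\log C$ is polynomial in the number of variables, whatever the real coefficients.

On that line, $W_i\setminus W_{i-1}$ therefore contains at most $4C$ grid points. The probability of error is at most $4MC/J$, and we take $J\ge4MC/\gamma$. □

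Compared with [19], this result allows exponential cones and preserves the zero pattern. It uses more random bits per coefficient, and it may err on exceptional samples, whereas the algorithm of [19] is always correct.

## 4 Summary and open questions

Up to a relative perturbation of the columns, feasibility over exponential and semidefinite cones can be decided in polynomial time. This includes weakly infeasible problems and problems whose solutions are towers of exponentials. The threshold $\rho$ needed for a safe norm criterion is enormous, but it has a short description, and the algorithm works with that description.

### 4.1 Problems on the borderline

We do not decide exact feasibility when $\delta^*=0$. For such problems Theorem 1.1 may return a $\delta$-solution for every $\delta$ although (P) is infeasible. Their status is not determined by coefficients known only to a finite relative accuracy.

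### 4.2 Implementation

We have not tried to lower the degree of the polynomial, and the method is not practical as it stands. It would be useful to know whether the self-dual embedding, run with compressed exponents, can replace the fixed point computation in Theorem 3.1.

### 4.3 Other cones

Lemma 3.2 relies on the fact that the curved boundary rays of $\mathcal K_{\exp}$ form a one-parameter family. Matrix analogues, such as the quantum relative entropy cone, lack this property and are not covered by our argument.
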